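# Perfect Sampling from Truncated Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown product distribution $\mathcal D$ on $\{0,1\}^d$ is observed only through samples conditioned on a set $S$, which may be fixed or redrawn each time. We ask how many such samples are needed to output one point whose law is exactly $\mathcal D$. We work under the conditions used for learning in this model: the sets have constant mass and the conditional covariance is bounded below. We prove that a *constant* number of samples suffices in expectation, in every dimension. Learning $\mathcal D$ takes $\Omega(d)$ samples, and perfect samplers were previously known only for "fat" sets, at a cost that grows with $d$. It follows that every algorithm for clean samples runs on truncated samples with constant overhead in sample size. The sampler uses membership queries and runs in time $\mathrm{poly}(d/\delta)$ with probability $1-\delta$.

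## 1 Introduction

Data are often conditioned on an event that the observer did not want. The winner of a comparison is a sample conditioned on the items compared, and a truncated sample is conditioned on surviving a filter. The usual response is to design a new estimator for each task. A stronger one is to remove the bias from the data, so that all existing methods apply unchanged.

Fotakis, Kalavasis and Tzamos pursued this goal in two papers. In [FKT22] they generate a perfect sample on $n$ items from $\widetilde O(n^2/\lambda_2)$ pairwise comparisons, where $\lambda_2$ is the Fiedler eigenvalue of the comparison graph. Their sampler first learns the target, and they ask whether that step can be avoided.

In [FKT20] they treat an exponentially large domain: a Boolean product distribution truncated to a set $S$. They learn it whenever $S$ has constant mass and the truncated law is anti-concentrated. Their perfect sampler, however, needs $S$ to be *fat*: for every coordinate, flipping it must keep a sample inside $S$ with constant probability. The set of even-weight strings already fails this in every coordinate. We close this gap between learning and perfect sampling.

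**Problem Formulation.** We use the sampling model of [FKT22].

**Definition 1 (Local Sampling Scheme).** Let $\mathcal D=\bigotimes_{i=1}^d\mathrm{Be}(p_i)$ be unknown, and let $\mathcal Q$ be a distribution on subsets of $\{0,1\}^d$. A call to $\mathrm{Samp}(\mathcal Q;\mathcal D)$ returns $(x,S)$, where $S\sim\mathcal Q$ and $x$ follows the conditional law $\mathcal D_S$.

Sets are given as membership oracles. The algorithm may also draw sets from the design $\mathcal Q$ by itself. Ordinary truncation is the case where $\mathcal Q$ is a point mass.

> **(Q):** *Can one sample perfectly under the conditions that allow learning, and can one do so with far fewer samples than learning requires?*

| Task | Condition | Samples |
|---|---|---|
| Perfect sampling [FKT20] | one fat set | $O(\log d)$ |
| Learning to error $\epsilon$ [FKT20] | one set, mass and anti-concentration | $\widetilde O(d/\epsilon^2)$ |
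| **Perfect sampling (Theorem 6)** | any $\mathcal Q$, Assumptions 1 and 2 | $O(1)$ |

*Table 1: Sample complexity when the parameters of the conditions are constants.*

**Conditions for Local Sampling Schemes.** The algorithm is given $\alpha,\lambda\in(0,1/4]$ such that the following hold.

**Assumption 1 (Mass).** $\mathcal D(S)\ge\alpha$ for every $S$ in the support of $\mathcal Q$.

**Assumption 2 (Identifiability).** $\mathbb E_{S\sim\mathcal Q}\,\mathrm{Cov}_{x\sim\mathcal D_S}(x)\succeq\lambda\,\mathrm{Id}$.

This matrix is the Fisher information of one sample, and it plays the role of the Laplacian in [FKT22]. Assumption 2 follows from the anti-concentration condition of [FKT20], with a polynomial change of parameter.

**Contributions and Techniques.** We answer both parts of (Q).

**Informal Theorem 1.** *One perfect sample from $\mathcal D$ can be generated from an expected number $\exp(\mathrm{poly}(\log(1/\alpha)/\lambda))$ of samples from $\mathrm{Samp}(\mathcal Q;\mathcal D)$. This number does not depend on $d$.*

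When the $p_i$ are bounded away from $0$ and $1$, every perfect sampler needs $\Omega(1/\lambda)$ samples, where $\lambda$ is the best constant in Assumption 2 (Proposition 7). For such targets and sets of constant mass, a constant $\lambda$ is therefore both necessary and sufficient for constant sample complexity.

Repeating the sampler transfers every guarantee for clean samples. For constant $\alpha$ and $\lambda$, and without fatness, one can:

- learn $\mathcal D$ in total variation with $O(d/\epsilon^2)$ samples;
- test identity with $O(\sqrt d/\epsilon^2)$ samples, using [CDKS17];
- estimate all the $p_i$ within $\epsilon$ with $O(\log d/\epsilon^2)$ samples;
- estimate the probability of any given event, even one disjoint from all the observed sets, with $O(1/\epsilon^2)$ samples.

Our theorem concerns large sets. It does not improve the bound of [FKT22] for pairs, and it does not cover fat sets of vanishing mass.

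**Technical Overview.** Exchanging coordinates between two strings preserves the product of their probabilities, whatever $p$ is. We let the current state exchange coordinates with a truncated sample, subject to that sample remaining in its set. This gives a Markov chain that is reversible for $\mathcal D$.

The chain need not mix: on the even-weight set it conserves parity. Our structural theorem shows that such obstructions can all be removed by refreshing a bounded set of coordinates. For the proof, we cut the coordinates into boundedly many blocks. On each block with more than one coordinate, the truncation is almost invisible after suitable conditioning.

To refresh a coordinate we need an exact $\mathrm{Be}(p_i)$ coin. We run the chain with guessed biases and compare paths with their time reversals. This produces an exact pairwise comparison whose odds are, up to a known factor, an integer power of the true odds. A Bernoulli factory extracts the root.

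Finally, we write the error of the chain as a rare event on clean samples. Hypercontractivity lets us simulate that event using far less than one clean sample in expectation. The sampler obtains those clean samples by calling itself, and the recursion is subcritical.

### 1.1 Related Work

**Truncated Statistics.** Efficient estimation under an arbitrary truncation set begins with [DGTZ18], for Gaussians. The closest work to ours is [FKT20]. Chauhan and Panageas [CP26] develop its learning results further using influences. The idea of repairing a source before using it is that of sampling correctors [CGR18].

**Exact Sampling.** The algorithm of [FKT22] is based on Coupling from the Past [PW96]. Göbel, Liu, Manurangsi and Pappik [GLMP24] make a rapidly mixing chain exact by occasionally computing its error. That requires knowing the target, which we do not. We take the idea of a subcritical recursion from Anand and Jerrum [AJ22]. We also use the Bernoulli race [DHKN17] and the power-series factory for roots [Men19].

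**Recombination and Time Reversal.** Crossover dynamics without truncation are studied in [RRS98]. Lemma 8(ii) is a mean-square relative of direct sum testing [DDGKS17]. Identity (7) is a fluctuation relation of the kind due to Crooks [Cro99].

### 1.2 Notation

Logarithms are natural, $C$ denotes absolute constants, and $h=\log(1/\alpha)$. A quantity is **moderate** if it is at most $\exp(\mathrm{poly}(h/\lambda))$ for a fixed polynomial. Moderate bounds never depend on $d$.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm. The operator $E_I$ averages over the coordinates in $I$ under $\mathcal D$, and $\nabla_I=\mathrm{Id}-E_I$. The log-odds are $z_i=\log(p_i/(1-p_i))$. A *crossover* of $(x,y)$ exchanges each pair $x_i,y_i$ independently with probability $1/2$. Arithmetic operations, random draws and membership queries take unit time.

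The point $x$ in a sample has density at most $1/\alpha$ with respect to $\mathcal D$. By Assumption 2, each $x_i$ takes each value with probability at least $\lambda$. Hence
$$\alpha\lambda\le p_i\le1-\alpha\lambda.\tag{1}$$

## 2 A Rapidly Mixing Chain using Crossovers

**Algorithm 1:** $\mathrm{Cross}(y)$

1. Draw $(x,S)\sim\mathrm{Samp}(\mathcal Q;\mathcal D)$.
2. Draw crossovers $(x',y')$ of $(x,y)$ until $x'\in S$.
3. Return $y'$.

Let $y\sim\mathcal D$ be independent of $(x,S)$, and put $T=x+y$. The product $\mathcal D(x)\mathcal D(y)$ depends only on $T$. So, given $(S,T)$, the pair $(x,y)$ is uniform among pairs with sum $T$ and first member in $S$. Thus Cross resamples $y$ given $(S,T)$. Its kernel $K$ is self-adjoint and positive semidefinite on $L^2(\mathcal D)$, with Dirichlet form
$$\mathcal E(F)=\langle F,(\mathrm{Id}-K)F\rangle=\min_\Phi\|F(y)-\Phi(S,T)\|^2 .$$

Let $w(S,T)$ be the success probability of one attempt in Line 2. Given $S$, the law of $T$ is that of a sum of two clean samples, reweighted by $w/\mathcal D(S)$. The expected number of attempts is therefore at most $1/\alpha$.

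**Theorem 2 (Rigidity).** *There are a set $I^\star\subseteq[d]$ of size at most $k_0=\mathrm{poly}(h/\lambda)$ and a moderate $\Lambda\ge1$ with the following properties.*

*(i) For every $I\supseteq I^\star$, every $F:\{0,1\}^d\to\mathbb C$ and every $u\in\mathbb C^I$,*
$$\|F-\mathbb EF\|+|u|\le\Lambda\Big(\sqrt{\mathcal E(F)}+\big\|\nabla_I\big(F-\textstyle\sum_{j\in I}u_jy_j\big)\big\|\Big).\tag{2}$$

*(ii) A procedure* Pick *uses two samples and $\mathrm{poly}(d/\alpha)$ time, and returns each $i\in I^\star$ with probability at least $(\alpha\lambda)^C$.*

The proof is in Appendix B. The case $u=0$ gives mixing. The general case gives the next lemma, proved in Appendix C.

**Lemma 3 (Exact Coins).** *For each $i$, a procedure $\mathrm{Coin}(i)$ outputs a bit with law exactly $\mathrm{Be}(p_i)$. Its expected number of samples is moderate, and its expected time is a moderate multiple of $\mathrm{poly}(d)$.*

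Define a chain $P$ as follows. With probability $1/2$ it applies Cross. Otherwise it sets $i\gets\mathrm{Pick}$ and $y_i\gets\mathrm{Coin}(i)$.

**Corollary 4 (Spectral Gap).** *The kernel $P$ is reversible for $\mathcal D$ and positive semidefinite. Its spectral gap is at least some $\gamma$ with $1/\gamma$ moderate.*

*Proof.* If Pick has law $\nu$, then $P=\frac12K+\frac12\sum_i\nu_iE_{\{i\}}$. By the Efron–Stein inequality, its Dirichlet form is at least $\frac12\mathcal E(F)+\frac12(\alpha\lambda)^C\|\nabla_{I^\star}F\|^2$. Apply (2) with $u=0$. ∎

## 3 An Exact Sampling Algorithm using Rare Events

A *program* reads independent clean samples from $\mathcal D$ one at a time and uses private randomness. It halts almost surely, with a point or with $\perp$. The next lemma is proved in Appendix D.

**Lemma 5 (Rare Events Are Cheap).** *Let $M\ge\lceil1/(\alpha\lambda)\rceil^{28}$ be an integer. Suppose a program $\mathcal A$ outputs a point with probability at most $M^{-8}$, has expected time at most $t_0$, and reads $N$ samples, where $(\mathbb EN^{28})^{1/28}\le N_0$.*

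*Then a program $\mathrm{Rare}(\mathcal A)$ has exactly the same output law and reads at most $2N_0/\sqrt M$ samples in expectation. Its running time $\tau$ satisfies $\mathbb E\tau^{1/18}\le C(t_0+dN_0)^{1/18}$.*

The sampler has integer parameters $r,t,M$, fixed below. Given a set $S_0$, a *probe* from $y$ runs $P$ for $t$ steps, and *hits* if it ends in $S_0$.

Let $\mathcal A_{S_0}$ be the program that reads a clean sample $y$, makes $r$ independent probes from $y$, and outputs $y$ if all of them miss. Otherwise it outputs $\perp$. It simulates $\mathrm{Samp}$ by drawing $S\sim\mathcal Q$ and reading clean samples until one lies in $S$. It simulates $\mathrm{Coin}(i)$ by reading bit $i$ of a new clean sample.

**Algorithm 2:** $\mathrm{Sample}()$

1. Draw $(y_0,S_0)\sim\mathrm{Samp}(\mathcal Q;\mathcal D)$.
2. Run $\mathrm{Rare}(\mathcal A_{S_0})$, answering each request for a clean sample by a new call to $\mathrm{Sample}()$. If it outputs a point, return that point.
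3. Run $P$ for $t$ steps from $y_0$, reaching $y$. Draw $j$ uniformly from $\{0,\dots,r-1\}$. If $j$ probes from $y$ all miss, return $y$.
4. Repeat $y\gets\mathrm{Sample}()$ until one of $r$ probes from $y$ hits. Return $y$.

The steps of $P$ in Lines 3 and 4 use the real oracle.

**Theorem 6 (Dimension-Free Perfect Sampling).** *Under Assumptions 1 and 2, Algorithm 2 halts almost surely and its output has law exactly $\mathcal D$. There is a bound $N^\star=\exp(\mathrm{poly}(\log(1/\alpha)/\lambda))$ such that it draws at most $N^\star$ samples in expectation. For every $\delta>0$, its running time is at most $N^\star\,\mathrm{poly}(d/\delta)$ with probability at least $1-\delta$.*

*Proof.* **Parameters.** Fix $S_0$, and put
$$\omega=P^t\mathbf 1_{S_0},\qquad g=1-(1-\omega)^r,\qquad Z=\mathbb E_{\mathcal D}\,g .$$
Corollary 4 gives $\|\omega-\mathcal D(S_0)\|\le e^{-\gamma t}$. By Chebyshev's inequality,
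$$1-Z\le e^{-\alpha r/2}+4\alpha^{-2}e^{-2\gamma t}.$$
This is at most $M^{-8}$ for $r=\lceil(2/\alpha)\log(2M^8)\rceil$ and $t=\lceil\gamma^{-1}\log(8M^8/\alpha^2)\rceil$.

The program $\mathcal A_{S_0}$ outputs a point with probability $1-Z$. It runs $O(rt)$ rejection loops, each with success probability at least $\alpha$, so we may take $N_0=O(rt/\alpha)$. Both $r$ and $t$ are moderate multiples of $\log M$. Hence some moderate $M$ satisfies the hypothesis of Lemma 5 together with $2N_0/\sqrt M\le1/(4r)$.

**One call.** Suppose that the recursive calls return independent clean samples. Line 2 then returns $y$ with probability $(1-g(y))\mathcal D(y)$, and it is passed with probability $Z$.

By reversibility, the point reached in Line 3 has density $\omega/\mathcal D(S_0)$. Once entered, that line returns $y$ with probability
$$\mathcal D(y)\frac{\omega(y)}{r\,\mathcal D(S_0)}\sum_{j<r}(1-\omega(y))^j=\frac{g(y)\mathcal D(y)}{r\,\mathcal D(S_0)}.$$
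Line 4 also returns a point with law proportional to $g\mathcal D$. The output law is therefore $(1-g)\mathcal D+Z\cdot g\mathcal D/Z=\mathcal D$.

Line 4 is entered with probability at most $Z(1-Z/r)$, and then makes $1/Z$ recursive calls in expectation. Since $Z\ge1/2$, the expected number of recursive calls is at most
$$1-\frac Zr+\frac1{4r}\le b:=1-\frac1{4r}.$$

**The recursion.** Modify the algorithm by answering all calls at depth $\ell$ with ideal clean samples. By induction on $\ell$, the modified algorithm halts and is exact. Whether a call is made is independent of that call's own randomness. So the expected number of calls at depth $s\le\ell$ is at most $b^s$.

Run both algorithms on the same randomness. They agree unless a call at depth $\ell$ occurs, which has probability at most $b^\ell$. Letting $\ell\to\infty$ shows that Algorithm 2 halts and is exact. It makes at most $4r$ calls in expectation.

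**Cost.** Apart from its recursive calls, each call draws one sample and makes $O(rt)$ real steps of $P$ in expectation. This gives the bound on samples.

The states from which these steps and the probes of $\mathcal A_{S_0}$ start have density at most $1/\alpha$. Each step therefore takes a moderate multiple of $\mathrm{poly}(d)$ expected time. The time bound follows from Lemma 5, subadditivity of $\tau\mapsto\tau^{1/18}$ over the calls, and Markov's inequality. ∎

The next result shows that Assumption 2 is needed. It also shows that no chain on the cube with boundedly many samples per step, as in [FKT22], can solve the problem. The proof is in Appendix E.

**Proposition 7 (Limits).** *(i) Let $\lambda^\star$ be the least eigenvalue of the matrix in Assumption 2. A sampler that is exact for all product distributions near $\mathcal D$ draws at least $\min_ip_i(1-p_i)/\lambda^\star$ samples in expectation on $\mathcal D$.*

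*(ii) Let $d\ge3$ and let $S$ be the even-weight set. No Markov chain on $\{0,1\}^d$ that reads a bounded number of samples per step has $\mathcal D$ as its unique stationary law for all $p$ in an open set.*

## 4 Conclusion

For truncated Boolean product distributions, the conditions used for learning also give perfect samples, at a cost independent of the dimension.

Two quantitative questions remain. Our bound is quasi-polynomial in $1/\alpha$ and exponential in a power of $1/\lambda$. Can it be made polynomial in both?

Also, Theorem 6 bounds the running time with high probability but not in expectation. Calling Coin on every coordinate gives expected polynomial time, at the price of a factor $d$ in samples. Can one algorithm have both guarantees?

## A Preliminaries

The noise operator $N_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. It multiplies the degree-$j$ Fourier component by $\rho^j$.

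**Fact 1 (Hypercontractivity [DS96]).** Let all $p_i\in[\mu,1-\mu]$ with $\mu\le1/4$, and let $\sigma=1/\log(1/\mu)$. Then $\|N_{\sqrt\rho}f\|_2\le\|f\|_{1+\rho^\sigma}$. In particular, if $0\le f\le1$, then
$$\langle f,N_\rho f\rangle\le(\mathbb Ef)^{2/(1+\rho^\sigma)}.$$
This extends to countably many coordinates by martingale convergence. Note that $1+\rho^\sigma\le3/2$ when $\rho\le\mu$.

**Fact 2 (Shearer's inequality).** Let $R$ contain each coordinate independently with probability $\theta$. For every law $\pi$ and product law $\mathcal D$, the marginals on $R$ satisfy $\mathbb E_R\,\mathrm{KL}(\pi_R\|\mathcal D_R)\le\theta\,\mathrm{KL}(\pi\|\mathcal D)$.

**Fact 3 (Cheeger's inequality [SJ89]).** Suppose that in a finite reversible chain, every set of stationary mass $\delta\le1/2$ has outgoing flow at least $\phi\delta$. Then the spectral gap is at least $\phi^2/2$.

## B The Proof of Theorem 2 (Rigidity)

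### B.1 Sets of Nearly Full Measure

Throughout this appendix, $\mu=\lambda/2$.

**Lemma 8.** *There is $\epsilon_0=\mu^C$ with the following property. Suppose all $p_i\in[\mu,1-\mu]$ and $\mathcal D(B)\ge1-\epsilon_0$. For independent $x,y\sim\mathcal D$ and real functions $F,\psi,\Phi$, put*
$$e=\big\|\mathbf 1_B(x)\big(F(y)+\psi(x)-\Phi(x+y)\big)\big\|.$$

*(i) If $\psi=0$, then $\|F-\mathbb EF\|\le Ce$. This needs only $\mathcal D(B)\ge1-\mu^{24}$.*

*(ii) In general, $F$ is within $\mu^{-C}e$ of an affine function in $L^2$.*

*Both conclusions also hold for one coordinate of arbitrary bias with $B=\{0,1\}$.*

*Proof.* (i) Fix $A$ with $0<\delta=\mathcal D(A)\le1/2$. Obtain $(x',y')$ by exchanging each coordinate of $(x,y)$ with probability
$$\theta=\min\{1,\ 2/(\sigma\log(1/\delta))\}.$$
Condition on $y\in A$. If $\theta=1$, then $y'\in A$ with probability $\delta\le1/2$. Otherwise Fact 1 and $1-(1-\theta)^\sigma\ge\sigma\theta$ bound this probability by $\delta^{\sigma\theta/2}\le1/2$.

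By Fact 2 and convexity, the conditional law of $x'$ has divergence at most $2/\sigma$ from $\mathcal D$. The standard bound $\pi(E)\le(\mathrm{KL}(\pi\|\mathcal D)+1)/\log(1/\mathcal D(E))$ shows that $x'\notin B$ with probability at most $1/8$. The same bound holds for $x$.

So the event $\{x,x'\in B,\ y\in A,\ y'\notin A\}$ has probability at least $\delta/4$. The two pairs have the same law and the same sum. Hence every function $\Psi$ satisfies
$$\delta/4\le4\,\big\|\mathbf 1_B(x)\big(\mathbf 1_A(y)-\Psi(x+y)\big)\big\|^2.$$
The chain Cross for the fixed set $B$ therefore has flow at least $\delta/16$ out of $A$. Its Dirichlet form at $F$ is at most $2e^2$. Fact 3 proves (i).

(ii) Subtract a common affine function from $F$ and $\psi$, adjusting $\Phi$, so that $F$ is orthogonal to all affine functions. Exchanging $x$ and $y$ gives
$$\big\|\mathbf 1_B(x)\mathbf 1_B(y)\big((F-\psi)(y)-(F-\psi)(x)\big)\big\|\le2e .$$
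Thus $F-\psi$ is within $Ce$ of a constant on $B$. After multiplying $e$ by a constant, we may assume $\psi=F$.

Take $\epsilon_0\le\mu^{24}/2$. Apply (i) to the set $B\cap\{|F|\le2\mu^{-24}\|F\|_1\}$, counting $F(x)$ as part of the error. This yields
$$\|F\|_2\le Ce+C\mu^{-24}\|F\|_1.\tag{3}$$

Now let $(x',y')$ be a crossover, and put $\Delta=F(x)+F(y)-F(x')-F(y')$. On $\{x,x'\in B\}$ its $L^2$ norm is at most $2e$. The complement has probability at most $2\epsilon_0$, so Hölder's inequality gives
$$\|\Delta\|_{3/2}\le2e+4(2\epsilon_0)^{1/6}\|F\|_2.\tag{4}$$

Write $N=N_{1/2}$ and $G=\mathbb E[\Delta\mid y]=(\mathrm{Id}-2N)F$. On degrees at least two, the eigenvalues of $\mathrm{Id}-2N$ are at least $1/2$. Let $j$ be least with $4^{-j}\le\mu$. Fact 1 gives $\|N^jF\|_2\le2\|N^jG\|_2\le2\|G\|_{3/2}$. Since $F=\sum_{l<j}(2N)^lG+(2N)^jF$, we obtain
$$\|F\|_1\le3\cdot2^j\|G\|_{3/2}\le6\mu^{-1/2}\|\Delta\|_{3/2}.$$
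Together with (3) and (4), this gives $\|F\|_2\le C\mu^{-25}(e+\epsilon_0^{1/6}\|F\|_2)$. For $\epsilon_0$ a large enough fixed power of $\mu$, the last term can be absorbed.

For one coordinate, (ii) is trivial, and (i) follows from $\|F(y)-F(x)\|\le2e$. ∎

### B.2 Cutting the Coordinates into Blocks

We return to the setting where $(x,S)\sim\mathrm{Samp}$, $y\sim\mathcal D$ is independent, and $T=x+y$.

Call $i$ *skewed* if $p_i\notin[\mu,1-\mu]$. By Pinsker's inequality, the law of such an $x_i$ has divergence at least $\lambda^2/2$ from $\mathrm{Be}(p_i)$. The marginal divergences sum to at most $h$. So at most $2h/\lambda^2$ coordinates are skewed.

For an interval $J=(s,t]$ of coordinates, define
$$\xi_J=(S,x_{\le s},T_{>t}),\qquad\kappa(J)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_J\mid\xi_J)\,\|\,\mathcal D_J\big).$$

**Lemma 9.** *Disjoint intervals without skewed coordinates satisfy $\sum_J\kappa(J)\le h/\mu$.*

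*Proof.* If $i$ is not skewed, then $T_i=1$ with probability at least $\mu$ for either value of $x_i$. So $T_i$ can be generated from an observation of $x_i$ that is erased with probability $\mu$. Let $R$ be the set of unerased coordinates, where skewed coordinates are never erased.

Put $H(A)=\mathbb E_S\,\mathrm{KL}(\mathrm{law}(x_A\mid S)\|\mathcal D_A)$. This function is increasing in $A$, with values in $[0,h]$. By convexity and the chain rule,
$$\kappa(J)\le\bar\kappa(J):=\mathbb E\big[H([t]\cup R)-H([s]\cup R_{>t})\big].$$
Let $\varphi(t)=\mathbb EH([t]\cup R)$. Fact 2, applied to the conditional law of $x_J$, gives
$$\varphi(s)\le\mathbb EH([s]\cup R_{>t})+(1-\mu)\bar\kappa(J).$$
Therefore $\varphi(t)-\varphi(s)\ge\mu\,\kappa(J)$. These increments sum to at most $h$. ∎

Call $J$ *light* if it has no skewed coordinate and $\kappa(J)\le\epsilon_0^2/4$. Empty intervals are light.

Starting from $t=d$, take the least $s\ge0$ for which $(s,t]$ is light, and make this interval a block. If $s\ge1$, make $\{s\}$ a *singleton block* and continue from $t=s-1$. The intervals $(s-1,t]$ met in this way are disjoint and not light. So the number of singleton blocks is at most
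$$k_0:=\big\lceil2h/\lambda^2+4h/(\mu\epsilon_0^2)\big\rceil .$$

### B.3 Frozen Coordinates and the Procedure Pick

Let $(x',y')$ be a crossover of $(x,y)$, and put
$$w_i(b)=\Pr\big[(x_{<i},b,x'_{>i})\in S\mid S,x,y\big].$$
This depends only on $\xi_{\{i\}}$.

Let $\mathbb P_0$ be the law under which $S\sim\mathcal Q$ and $x,y\sim\mathcal D$ are all independent. The true law has density $\mathbf 1_S(x)/\mathcal D(S)$ with respect to $\mathbb P_0$, and $w_i(b)=\mathbb P_0[x\in S\mid\xi_{\{i\}},x_i=b]$. So, under the true law and given $\xi_{\{i\}}$, the density of $x_i$ at $b$ with respect to $\mathrm{Be}(p_i)$ is at least $w_i(b)$.

Put $\beta=\alpha^2/16$. Call $i$ *frozen* if $\Pr[\min_bw_i(b)\ge\beta]<\alpha/4$. **Let $I^\star$ consist of the frozen singleton blocks.** Every other block $J$ has the following property.

> (∗) With probability at least $\alpha/4$ over $\xi_J$, the conditional density of $x_J$ is at least $\beta$ on a set $B$ to which Lemma 8 applies.

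For singleton blocks this is the definition. For light blocks, Markov's and Pinsker's inequalities give total variation at most $\epsilon_0/2$ with probability at least $1/2$. The density is then at least $1/2$ outside a set of measure $\epsilon_0$.

The procedure Pick draws two samples $(x,S)$ and $(y,S')$. Using crossovers and membership queries, it estimates all the $w_i(b)$ within $\beta/4$, with overall success probability at least $0.9$. It flags $i$ when the two estimates differ by at least $2\beta$. It returns a uniformly random flagged coordinate, or coordinate $1$ if there is none.

*Proof of Theorem 2(ii).* Put $\delta_i=|w_i(1)-w_i(0)|$. When $y\sim\mathcal D$, we have $\Pr[w_i(x_i)<4\beta]\le4\beta/\alpha=\alpha/4$. So a frozen $i$ has $\delta_i\ge3\beta$ except with probability $\alpha/2$. In Pick, $y$ has density at most $1/\alpha$, so this exception has probability at most $1/2$.

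Under $\mathbb P_0$, the sequence $w_i(x_i)=\mathbb P_0[x\in S\mid S,T,x_{\le i}]$ is a martingale in $[0,1]$. Its $i$th increment has size $\delta_i/2$ when $T_i=1$. That event is independent of $\delta_i$, and has probability at least $\alpha\lambda$ by (1). Thus $\sum_i\mathbb E_0\delta_i^2\le4/(\alpha\lambda)$.

The law of $(S,x,y)$ in Pick has density at most $\alpha^{-2}$ with respect to $\mathbb P_0$. So the expected number of $i$ with $\delta_i\ge\beta$ is at most $\ell_0=4/(\alpha^3\lambda\beta^2)$. With probability at least $0.3$, a given frozen coordinate is flagged and there are at most $10\ell_0$ flags. ∎

### B.4 Induction over the Blocks

*Proof of Theorem 2(i).* It suffices to treat real $F$ and $u$. Let $\eta$ be the bracket on the right of (2). For each block boundary $t$, we construct a function $F_t(y_{\le t})$ and a linear function $\ell_t(y_{>t})$ with
$$\|F-F_t-\ell_t\|\le e_t .$$
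Start with $F_d=F$ and $e_d=0$. We show that crossing a block $J=(s,t]$ gives
$$e_s\le(\alpha\lambda)^{-C}(e_t+\eta).\tag{5}$$

*Frozen blocks.* Suppose $J=\{t\}\subseteq I^\star$. Then $\|\nabla_{\{t\}}(F_t-u_ty_t)\|\le e_t+\eta$. Take $F_s=E_{\{t\}}(F_t-u_ty_t)$ and $\ell_s=\ell_t+u_ty_t$.

*Other blocks.* The function $F_t+\ell_t$ is within $e_t+\eta$ of a function of $(S,T)$. Substitute $\ell_t(y_{>t})=\ell_t(T_{>t})-\ell_t(x_{>t})$. Then take the conditional expectation given $(\xi_J,x_J,y_{\le t})$, which determines $(S,T)$. Since $y_{\le t}$ is independent of $(S,x,y_{>t})$, we get functions $\psi,\Phi$ with
$$\|F_t(y_{\le t})+\psi(\xi_J,x_J)-\Phi(S,T)\|\le e_t+\eta .$$

Fix a value of $\xi_J$ as in (∗) whose conditional squared error is at most $4(e_t+\eta)^2/\alpha$. With $x_J$ now drawn from $\mathcal D_J$, and with $e'=2(e_t+\eta)/\sqrt{\alpha\beta}$, we have
$$\big\|\mathbf 1_B(x_J)\big(F_t(y_{\le s},y_J)+\psi(x_J)-\Phi'(y_{\le s},x_J+y_J)\big)\big\|\le e'.\tag{6}$$

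Let $\bar F(y_J)$ be the average of $F_t$ over $y_{\le s}$. Averaging (6) over $y_{\le s}$ and applying Lemma 8(ii) shows that $\bar F$ is within $\mu^{-C}e'$ of an affine function.

Subtracting that average from the expression in (6) cancels $\psi$ and does not increase the norm. Apply Lemma 8(i) for each value of $y_{\le s}$. It shows that $F_t-\bar F$ is within $Ce'$ of a function of $y_{\le s}$. This proves (5).

*Conclusion.* There are at most $2k_0+1$ blocks. So $F$ is within $e_0$ of an affine function $a+\langle c,y\rangle$, where $e_0$ is at most a moderate multiple of $\eta$.

Given $S$, the event $y\in S$ has probability at least $\alpha$. On that event, $x$ and $y$ are independent with law $\mathcal D_S$, and exchanging them preserves $T$. Hence
$$(\eta+e_0)^2\ge\mathcal E(\langle c,y\rangle)\ge\frac\alpha2\,\mathbb E_S\mathrm{Var}_{\mathcal D_S}\langle c,x\rangle\ge\frac{\alpha\lambda}2|c|^2 .$$
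This bounds $|c|$, and with it $\|F-\mathbb EF\|\le|c|+e_0$. Finally, by (1),
$$\sqrt{\alpha\lambda/2}\,|c_I-u|\le\|\nabla_I\langle c_I-u,y_I\rangle\|\le\eta+e_0,$$
which bounds $|u|$. ∎

## C The Proof of Lemma 3 (Exact Coins)

Fix $i$ and let $k=k_0+1$. A *plan* consists of a set $I\ni i$ of size at most $k$, a vector $\hat z\in\mathbb R^I$ and an integer $m\ge1$. Put
$$\theta=\frac1{12\Lambda^2k},\qquad\gamma_0=\Big(\frac\theta{12\Lambda}\Big)^2,\qquad n=\Big\lceil\frac{\log(2/\alpha)}{\gamma_0}\Big\rceil .$$

**Step 1: An identity that holds for every plan.** A *tour* draws a sample $(y_0,S_0)$ and makes $n$ steps. Each step applies Cross with probability $1/2$. Otherwise it redraws $y_I$ from the product law with log-odds $\hat z$.

The tour reports the sum of $y_I^{\rm old}-y_I^{\rm new}$ over its redraws. It reports $0$ instead if it ends outside $S_0$. It also stops and reports $0$ if a call to Cross needs more than $8n/\alpha^3$ attempts. Call the report $V$.

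The chance of exceeding that cap depends only on $(S,T)$, so the completed Cross steps still satisfy detailed balance for $\mathcal D$. A redraw from $y$ to $y'$ has forward-to-backward flow ratio $\exp\langle z_I-\hat z,\,y_I-y'_I\rangle$. Reversing a path with both ends in $S_0$ negates its report. Multiplying the ratios along the path gives
$$\Pr[V=v]=e^{\langle z_I-\hat z,\,v\rangle}\Pr[V=-v].\tag{7}$$

In Steps 2 and 3, assume $I=I^\star\cup\{i\}$ and $\hat z=z_I$.

**Step 2: The reports span $\mathbb R^I$.** We claim that every unit vector $u\in\mathbb R^I$ has $\Pr[\langle u,V\rangle\ne0]\ge\alpha/8$.

Let $\chi=e^{\mathrm i\theta\langle u,y_I\rangle}$ and $A_\theta=\frac12(K+\chi E_I\bar\chi)$. This operator is self-adjoint and positive semidefinite. We first show that its norm is at most $1-\gamma_0$.

If not, some $f$ with $\|f\|=1$ has $\mathcal E(f)\le2\gamma_0$ and $\|\nabla_I(\bar\chi f)\|^2\le2\gamma_0$. Write $a=\mathbb Ef$. Since $|\chi-1|\le\theta\sqrt k$, inequality (2) with the zero vector gives
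$$\|f-a\|\le\Lambda\big(2\sqrt{2\gamma_0}+\theta\sqrt k\big)\le2\Lambda\theta\sqrt k\le1/2 .$$
In particular $|a|\ge1/2$. Expanding $\bar\chi$ to first order, we also have
$$\big\|\bar\chi f-\big(f-\mathrm i\theta a\langle u,y_I\rangle\big)\big\|\le\theta\sqrt k\,\|f-a\|+\theta^2k\le3\Lambda\theta^2k .$$
Now apply (2) with the vector $\mathrm i\theta au$. It gives $\theta/2\le\Lambda(2\sqrt{2\gamma_0}+3\Lambda\theta^2k)<\theta/2$, a contradiction.

Ignore the cap for a moment. Then
$$\mathbb E\big[\mathbf 1_{S_0}(y_n)e^{\mathrm i\theta\langle u,V\rangle}\mid S_0\big]=\langle\mathbf 1_{S_0},A_\theta^n\mathbf 1_{S_0}\rangle/\mathcal D(S_0),$$
which has modulus at most $\alpha/2$. With $0$ in place of $\theta$, the same expression is at least $\mathcal D(S_0)\ge\alpha$, by positive semidefiniteness. Hence $\Pr[\langle u,V\rangle\ne0]\ge\alpha/4$.

Every state of this tour has density at most $1/\alpha$, so each step makes at most $\alpha^{-2}$ attempts in expectation. The cap is therefore exceeded with probability at most $\alpha/8$. The claim follows.

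**Step 3: Reaching a multiple of the basis vector $\mathbf e_i$.** Replace each report by $0$ with probability $1/2$, and let $W$ be the sum of $n'$ independent such reports. Identity (7) also holds for $W$, for every plan.

Reports lie in $[-n,n]^I\cap\mathbb Z^I$. By Step 2, there is a basis $(v_j)$ of $\mathbb R^I$ in which each $v_j$ is reported with probability at least $q_0=\frac\alpha{16}(2n+1)^{-k}$. Put $m_0=(kn)^k$. Cramer's rule gives integers $m,a_j$ with
$$m\,\mathbf e_i=\sum_ja_jv_j,\qquad1\le m\le m_0,\qquad\sum_j|a_j|\le m_0 .$$

The law of a report is symmetric and has mass at least $1/2$ at $0$. Its characteristic function $\phi$ therefore lies in $[0,1]$. If $\cos(m\zeta_i)<1/2$, then some $\langle\zeta,v_j\rangle$ is at distance at least $1/m_0$ from $2\pi\mathbb Z$, so $\phi(\zeta)\le1-q_0/(3m_0^2)$. Fourier inversion yields
$$\Pr[W=m\,\mathbf e_i]\ge\tfrac12\Pr[W=0]-\tfrac32e^{-n'q_0/(3m_0^2)} .$$

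Since $\phi\ge0$, the largest atom of $W$ is at $0$, so $\Pr[W=0]\ge(2nn'+1)^{-k}$. Fix a moderate $n'$ that makes the right side above at least $\frac14(2nn'+1)^{-k}$.

If we only have $\|\hat z-z_I\|_\infty\le1/(knn')$, every path probability changes by a factor of at most $e$. Both values $\pm m\,\mathbf e_i$ then still have probability at least the inverse of a moderate quantity. Call such plans *good*.

**Step 4: The procedure.** For any plan, let $a_\pm=\Pr[W=\pm m\,\mathbf e_i]$. By (7), $a_+=e^{m(z_i-\hat z_i)}a_-$.

**Algorithm 3:** $\mathrm{Coin}(i)$

1. Draw $k'$ uniformly from $\{0,\dots,k_0\}$. Let $I$ consist of $i$ and the outputs of $k'$ calls to Pick.
2. Draw $m$ uniformly from $[m_0]$, and $\hat z$ uniformly from the cube $\|\hat z\|_\infty\le1+\log(1/(\alpha\lambda))$.
3. Draw $W$ four times. Unless the outcomes are $m\mathbf e_i,m\mathbf e_i,-m\mathbf e_i,-m\mathbf e_i$, go to Line 1.
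4. Draw a bit $b$ with log-odds $\hat z_i$. Return it with probability $a_+^{1/m}$ if $b=1$, and with probability $a_-^{1/m}$ if $b=0$. Otherwise repeat this line.

Line 4 turns a coin of bias $a$ into one of bias $a^{1/m}$ as follows [Men19]. In round $j=1,2,\dots$, flip the $a$-coin and accept on heads. On tails, reject with probability $1/(mj)$ and otherwise continue. By the binomial series, the rejection probability is
$$\sum_{j\ge1}\frac{(1-a)^j}{mj}\prod_{l<j}\Big(1-\frac1{ml}\Big)=1-a^{1/m}.$$
The expected number of flips is at most $1/a$.

Any plan that passes Line 3 has $a_\pm>0$. For every such plan, good or not, the output has odds $e^{\hat z_i}(a_+/a_-)^{1/m}=e^{z_i}$. So Coin is exact.

Line 4 draws $W$ at most $(a_+a_-)^{-2}$ times in expectation, and a plan reaches it with probability $(a_+a_-)^2$. Each trial of a plan therefore costs at most five draws of $W$ in expectation.

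By Theorem 2(ii) and Step 3, a trial picks a good plan and passes Line 3 with probability at least the inverse of a moderate quantity. Wald's identity gives the bound on samples. The cap on attempts gives the bound on time. ∎

## D The Proof of Lemma 5 (Rare Events Are Cheap)

Let $L=\lceil1/(\alpha\lambda)\rceil$. One stream of clean samples can feed many copies of a program. Split the stream into batches of $L$ samples. A copy builds its $l$th input by taking each coordinate from an independently chosen uniform member of batch $l$. The copies use independent private randomness.

Each copy sees independent samples from $\mathcal D$. The inputs of two copies are related by the noise operator $N_{1/L}$. By (1) and Fact 1, if one copy outputs a point with probability $\epsilon$, then two given copies both do so with probability at most $\epsilon^{4/3}$.

Set $\mathcal A_0=\mathcal A$, $M_0=M$ and $M_{j+1}=\lfloor M_j^{6/5}\rfloor$. Define two programs, each of which runs $M_j$ copies of $\mathcal A_j$ in this way.

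- $\mathcal B_j$ outputs the point of the first copy that outputs one.
- $\mathcal A_{j+1}$ picks a uniformly random copy. If that copy and some earlier copy both output points, it outputs the chosen copy's point.

Otherwise they output $\perp$. Write $[\mathcal A]$ for the sub-probability law of the output point. Every successful copy is either the first one or a later one, so
$$[\mathcal A_j]=\frac1{M_j}[\mathcal B_j]+[\mathcal A_{j+1}].$$
By induction, $[\mathcal A_j]$ has mass at most $M_j^{-8}$, because $M_j\cdot M_j^{-32/3}\le M_{j+1}^{-8}$. These masses tend to zero, and hence
$$[\mathcal A]=\sum_{j\ge0}\frac1{M_j}[\mathcal B_j].$$

The program $\mathrm{Rare}(\mathcal A)$ runs $\mathcal B_j$ with probability $1/M_j$, and outputs $\perp$ with the remaining probability. It has the required output law.

It remains to bound the cost. The program $\mathcal B_j$ runs $\Pi_j=\prod_{l\le j}M_l$ copies of $\mathcal A$. Since $M_{l+1}\ge M_l^{7/6}$, we have $\Pi_j\le M_j^7$. It reads at most $L^{j+1}$ times the largest number of samples read by one copy. Each copy has the correct marginal law and $L\le M^{1/28}$, so the expected number read is at most
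$$L^{j+1}\,\Pi_j^{1/28}N_0\le\Pi_j^{1/14}N_0\le M_j^{1/2}N_0 .$$
Averaging over $j$ gives at most $N_0\sum_jM_j^{-1/2}\le2N_0/\sqrt M$.

Finally, $\mathcal B_j$ builds at most $(j+1)\Pi_j$ streams, so its expected time is $O(M_j^9(t_0+dN_0))$. By Jensen's inequality,
$$\mathbb E\tau^{1/18}\le C(t_0+dN_0)^{1/18}\Big(1+\sum_jM_j^{-1/2}\Big).\qquad∎$$

## E The Proof of Proposition 7 (Limits)

(i) Let $u$ be a unit eigenvector for $\lambda^\star$, and let $\mathcal D'$ have log-odds $z+\epsilon u$. Suppose the sampler draws $N$ samples, with $\mathbb E_{\mathcal D}N<\infty$. Wald's identity and the data processing inequality give
$$\mathbb E_{\mathcal D}[N]\cdot\mathbb E_S\,\mathrm{KL}(\mathcal D_S\|\mathcal D'_S)\ge\mathrm{KL}(\mathcal D\|\mathcal D').$$
Divide by $\epsilon^2/2$ and let $\epsilon\to0$. This gives $\lambda^\star\,\mathbb E_{\mathcal D}N\ge\sum_iu_i^2p_i(1-p_i)$, and (i) follows.

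(ii) The transition probabilities of such a chain are polynomials in the numbers $\mathcal D_S(x)$. By the Markov chain tree theorem, ratios of stationary probabilities are rational functions of these numbers.

Write $o_i=e^{z_i}$. Every string in $S$ has even weight, so each $\mathcal D_S(x)$ is a rational function of $o$ that is invariant under $o\mapsto-o$. The ratio $\mathcal D(\mathbf e_1)/\mathcal D(0)=o_1$ is not invariant. Rational functions that agree on an open set are identical, so no such chain exists. ∎
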